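# On the Preservation of Cuts in Graph Disaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph disaggregation lowers the degrees of a graph by putting a small connected graph in place of each vertex. The standard guarantee that this creates no bottleneck requires the small graphs to be expanders. We show that, for unweighted graphs without bridges, they may be any connected graphs, provided that we choose how the original edges are attached. With unit weight cycles we obtain a cubic graph whose Cheeger constant is within an absolute constant factor of the original one. All of its cuts are within an absolute constant factor of those obtained with normalized cliques. The result follows from a splitting of every bridgeless graph into vertices of bounded degree that uses no new edges. For connected graphs with bridges, we determine up to an absolute constant the best edge expansion attainable with cycles of any weight $w\ge1$. The constructions take deterministic polynomial time, although the constants are large.

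**AMS Subject Classification:** 05C48; 05C50; 05C85; 68R10

## 1. Introduction

Many large networks have a small number of vertices that meet a large share of the edges. Such vertices obstruct parallel computation with the graph Laplacian, and many partitioning algorithms begin by removing them. Kuhlemann and Vassilevski [10] proposed to replace each of them by a cycle or a clique and to share its edges among the new vertices. This is called graph disaggregation. A related vertex splitting was used by Lee, Peng, and Spielman [12].

Hu, Urschel, and Zikatanov [8] proved upper bounds on the algebraic connectivity and the Cheeger constant of the disaggregated graph. In the other direction, they showed that it preconditions the original graph when the internal edges are heavy. For a cycle of length $d$, their condition asks for weights of order $d^2$.

With bounded weights, the standard way to retain the Cheeger constant is to replace each vertex by an expander. This is the degree reduction of Papadimitriou and Yannakakis [17] and the replacement product analyzed in [2, 18]; see [4, Section 5.2] for irregular graphs. These estimates hold however the edges are attached, and they deteriorate with the expansion of the local graph. For cycles they must deteriorate. Two vertices joined by $d$ parallel edges have Cheeger constant $1$, but attaching the edges in the same order on both cycles gives a prism, with Cheeger constant $O(1/d)$. A different order gives an expander. We ask whether a good order exists for every graph, so that a cycle can do the work of a clique.

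The closest result we know of in which the attachment is chosen for an arbitrary given graph is the detachment theorem of Nash-Williams [15]. It characterizes when vertices can be split so that the resulting graph is $k$-edge-connected. It controls the minimum cut, whereas our question concerns cuts of all sizes.

We show that, for unweighted multigraphs, bridges are the only obstruction. First, we find the limits imposed by a single vertex. These include bridgeless graphs for which no order on unit weight cycles retains the spectral gap up to a constant, so cuts and eigenvalues behave differently. Then, we prove the main result: the vertices of every bridgeless graph can be split into pieces of bounded degree so that each cut of the new graph is close to a cut of the old one. There is no assumption on degrees, expansion, or effective resistances. Finally, we deduce that any connected local graphs suffice for a bridgeless graph, find the optimal expansion with cycles for every connected graph up to a constant, and bound all Laplacian eigenvalues in the bridgeless case.

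## 2. Single Vertex Disaggregation

Consider an unweighted multigraph $\mathsf G=(V,E)$, with loops allowed. Whenever Cheeger constants or eigenvalues appear, $\mathsf G$ is connected and $n=|V|\ge2$. A *bridge* is an edge that lies on no cycle.

Each edge consists of two half-edges, called *darts*. Let $V_v$ be the set of darts at $v$, let $d_v=|V_v|$, and let $N=2|E|$. For $X\subseteq V$, put $V_X=\bigcup_{v\in X}V_v$ and $\operatorname{vol}X=|V_X|$. The Cheeger constant is
$$h(\mathsf G)=\min_{\emptyset\ne X\subsetneq V}\frac{|E(X,\bar X)|}{\min(\operatorname{vol}X,\operatorname{vol}\bar X)}\le1 .$$

A *disaggregation* $\mathsf G_D$ has the darts as its vertices. The two darts of each edge are joined by an *external* edge of weight $1$. Each $V_v$ carries a connected local graph, whose *internal* edges have weight $w\ge1$. In a *cycle disaggregation*, all local graphs are cycles; a cycle of length one is a loop, and one of length two is a double edge.

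For a set $U$ of darts, let $\operatorname{ext}(U)$ and $\operatorname{int}(U)$ count the external and internal edges leaving $U$. Define
$$\operatorname{cut}(U)=\operatorname{ext}(U)+w\operatorname{int}(U),\qquad g(\mathsf G_D)=\min_{0<|U|<N}\frac{\operatorname{cut}(U)}{\min(|U|,N-|U|)} .$$
For cycles with $w=1$, the graph $\mathsf G_D$ is cubic and $h(\mathsf G_D)=g(\mathsf G_D)/3$.

The distance from $U$ to a cut of the original graph is
$$\mu(U)=\min_{X\subseteq V}|U\triangle V_X|=\sum_{v\in V}\min\bigl(|V_v\cap U|,|V_v\setminus U|\bigr).$$
We call $\mathsf G_D$ *$C$-faithful* if $\mu(U)\le C\operatorname{cut}(U)$ for all $U$. The following rounding argument is the usual one for expander replacements [2, 4].

**Lemma 1.** *Every disaggregation satisfies $g(\mathsf G_D)\le h(\mathsf G)$. If it is $C$-faithful, then $g(\mathsf G_D)\ge h(\mathsf G)/(1+2C)$.*

*Proof.* The first claim follows by taking $U=V_X$. For the second, choose $X$ with $|U\triangle V_X|=\mu(U)$. Then $|E(X,\bar X)|\le\operatorname{ext}(U)+\mu(U)$, and so
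$$\min(|U|,N-|U|)\le\frac{\operatorname{ext}(U)+\mu(U)}{h(\mathsf G)}+\mu(U)\le\frac{1+2C}{h(\mathsf G)}\operatorname{cut}(U).\qquad\square$$

Next, we consider a vertex that meets bridges. Let $k_v$ be the number of darts at $v$ that are not on bridges. If $x\in V_v$ is on a bridge, let $X$ be the side of that bridge not containing $v$, and put
$$m(x)=\operatorname{vol}X,\qquad B_x=\{x\}\cup V_X .$$
We call such a dart *light* if $m(x)\le N/2$. For a dart not on a bridge, put $B_x=\{x\}$. Let $M_v$ be the sum of $m(x)$ over the light darts at $v$, and define
$$\eta_w(\mathsf G)=\min\Bigl\{h(\mathsf G),\ \min_{v:\,M_v>0}\frac{k_v+w}{M_v}\Bigr\}.\tag{2.1}$$

**Lemma 2.** *Every cycle disaggregation satisfies $g(\mathsf G_D)\le24\,\eta_w(\mathsf G)$. If it is $C$-faithful, then $C\ge d_v/(6(k_v+w))$ for each $v$ with $d_v\ge2$.*

*Proof.* By Lemma 1, for the first claim it suffices to show that $g(\mathsf G_D)\le24(k_v+w)/M_v$ when $M_v\ge4$. Note that then $N\ge M_v\ge4$.

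Let $U_i$ consist of the first $i$ darts around the cycle at $v$, together with $B_x$ for each light dart $x$ among them. At most one bridge dart at $v$ is not light, so
$$\operatorname{cut}(U_i)\le2w+k_v+1\le3(k_v+w).$$
Take the least $i$ with $|U_i|\ge M_v/8$. Then $|U_i|<M_v/8+N/2+1\le7N/8$. Both sides of the cut have at least $M_v/8$ darts, which proves the first claim.

For the second, let $U$ be the union of $B_x$ over $\lfloor d_v/2\rfloor$ consecutive darts at $v$. Then $\mu(U)\ge d_v/3$ and $\operatorname{cut}(U)\le2w+k_v$. $\square$

For eigenvalues, there are obstructions other than bridges. Let $A$ and $A_D$ be the Laplacians of $\mathsf G$ and $\mathsf G_D$. Let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of $D^{-1}A$, where $D=\operatorname{diag}(d_v)$, and list the eigenvalues $\lambda_i(A_D)$ in increasing order as well.

**Theorem 1.** *There are bridgeless graphs with $\nu_2$ arbitrarily small for which every cycle disaggregation with $w=1$ satisfies $\lambda_2(A_D)\le64\,\nu_2^{3/2}$.*

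*Proof.* Take $2\ell$ cycles of length $\ell+2$, called petals, that share only one vertex $v$. Put $\ell^2$ loops at each of the $4\ell$ neighbors of $v$. Cutting off one neighbor gives $\nu_2\le2h(\mathsf G)\le2/\ell^2$.

Let $y\in\mathbb R^V$ vanish at $v$, and let $\mathcal E$ be the sum of its squared differences along one petal. Each of the $\ell+1$ other vertices of the petal has $y_u^2\le(\ell+1)\mathcal E$. The squares of the values at the two neighbors of $v$ sum to at most $\mathcal E$. Hence the petal contributes at most $2(\ell+1)^2\mathcal E+2\ell^2\mathcal E\le10\ell^2\mathcal E$ to $\langle Dy,y\rangle$. The min–max principle gives $\nu_2\ge1/(10\ell^2)$.

Now fix any cycle disaggregation. Let $f$ be $1$ on $\ell$ consecutive darts at $v$, and $0$ on the other darts at $v$. Extend $f$ to be constant on each $V_u$ with $u\ne v$, as follows. A neighbor of $v$ takes the value of the dart of $v$ that leads to it, and the values are interpolated linearly along the remaining $\ell$ edges of each petal. Then
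$$\langle A_Df,f\rangle\le2+\ell\cdot\ell^{-1}=3.$$
At least $2\ell^3$ darts have value $1$, and at least $6\ell^3$ have value $0$. The squared distance from $f$ to the constants is therefore at least $3\ell^3/2$, and $\lambda_2(A_D)\le2/\ell^3\le64\,\nu_2^{3/2}$. $\square$

## 3. Graph Disaggregation

We now split all vertices at once, and use no internal edges. A *detachment* of $\mathsf G$ is a partition of each $V_v$ into *pieces*. We regard it as a graph whose vertices are the pieces and whose edges are those of $\mathsf G$. In this section, graphs may be disconnected. A graph is *even* if all its degrees are even.

Theorem 1 warns against a spectral comparison with $\mathsf G$ itself. We instead form auxiliary graphs of small effective resistance, whose edges represent edge-disjoint trails of $\mathsf G$. A cut that separates the ends of a trail contains one of its edges, however long the trail is. A similar difference between cuts and quadratic forms occurs for thin trees [3, 16], although we do not use those results.

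We need two known tools. The first is a form of the theorem of Marcus, Spielman, and Srivastava [13].

**Theorem 2** ([11, Corollary 1.6] and [6]). *For positive semidefinite matrices $H_i$ of rank at most one, there are signs $s_i\in\{\pm1\}$ with $\|\sum s_iH_i\|\le4\|\sum H_i^2\|^{1/2}$. For rational matrices, signs satisfying this bound with $13$ in place of $4$ can be found in deterministic polynomial time.*

We use it in the following form. If $\sum u_iu_i^T\preceq Q$ and $u_iu_i^T\preceq\rho Q$ for all $i$, with rational data, then we can find signs such that
$$-16\sqrt\rho\,Q\preceq\sum s_iu_iu_i^T\preceq16\sqrt\rho\,Q.\tag{3.1}$$
Indeed, symmetric Gaussian elimination and scaling give a rational matrix $T$ whose columns span a complement of $\ker Q$ and for which $\frac{13}{16}I\preceq T^TQT\preceq I$. The matrices $H_i=T^Tu_iu_i^TT$ satisfy $\sum H_i^2\preceq\rho I$, and Theorem 2 applies. The preprint [6] is needed only for the running time.

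The second tool is a family of expanders of all sizes; see [4, Theorem 2.4] and Cheeger's inequality. There is an absolute constant $c_0\in(0,1]$ such that, for every $t\ge1$, one can construct in polynomial time a graph $\Gamma_t$ with $t$ vertices and maximum degree at most $9$ satisfying
$$\sum_{pq\in E(\Gamma_t)}(f_p-f_q)^2\ge c_0\sum_p(f_p-\bar f)^2\tag{3.2}$$
for all $f$, where $\bar f$ is the mean of $f$. We fix the constants
$$r=\lceil2^{24}/c_0\rceil,\qquad\delta=2^{17}r,\qquad\Delta=3\delta .$$

We first detach graphs of small resistance.

**Lemma 3.** *Let $\mathsf H$ be a connected even multigraph with minimum degree at least $10r$, in which the effective resistance between any two vertices is at most $1/r$. Then $\mathsf H$ has a detachment with $t_v=\lfloor d_{\mathsf H}(v)/(10r)\rfloor$ pieces at each $v$, all of size at most $30r$, such that every union $U$ of pieces satisfies*
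$$\operatorname{ext}_{\mathsf H}(U)\ge\sum_v\min(j_v,t_v-j_v).$$
*Here $j_v$ is the number of pieces at $v$ contained in $U$.*

*Proof.* Orient $\mathsf H$ along an Euler tour, so that half the darts at each vertex are heads and half are tails. Identify the pieces at $v$ with the vertices of $\Gamma_{t_v}$.

Assign $r$ heads at $v$ to each edge of $\Gamma_{t_v}$, using no head twice. This is possible because $9rt_v/2\le d_{\mathsf H}(v)/2$. Each of these heads will be placed at one of the two ends of its assigned edge. Spread all other darts at $v$ as evenly as possible among the pieces. Each piece receives between $1$ and $20r$ of them, and is an option for at most $9r$ further darts. Thus the size bound holds for all choices.

For an edge $e$, let $p_e$ be the piece of its tail. Let $q_e,q'_e$ be the options for its head, with $q_e=q'_e$ if the head is already placed. With $\mathbf e_p$ denoting a coordinate vector, put
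$$a_e=\mathbf e_{p_e}-\mathbf e_{q_e},\qquad b_e=\mathbf e_{p_e}-\mathbf e_{q'_e},\qquad\widehat L=\sum_e\bigl(a_ea_e^T+b_eb_e^T\bigr).$$
For a function $f$ on the pieces, let $\bar f_v$ be its mean over the pieces at $v$, and let $\operatorname{Var}f=\sum_v\sum_{p\text{ at }v}(f_p-\bar f_v)^2$. By (3.2),
$$\langle\widehat Lf,f\rangle\ge\frac12\sum_e(f_{q_e}-f_{q'_e})^2\ge\frac{rc_0}2\operatorname{Var}f.\tag{3.3}$$

For an edge $e$ from $u$ to $v$, write $\bar f_u-\bar f_v=(\bar f_u-f_{p_e})+(f_{p_e}-f_{q_e})+(f_{q_e}-\bar f_v)$. Squaring and summing, we find that the Laplacian $L_{\mathsf H}$ of $\mathsf H$ satisfies
$$\langle L_{\mathsf H}\bar f,\bar f\rangle\le3\langle\widehat Lf,f\rangle+90r\operatorname{Var}f\le\frac{183}{c_0}\langle\widehat Lf,f\rangle .$$
The resistance assumption says that $(\bar f_u-\bar f_v)^2\le\langle L_{\mathsf H}\bar f,\bar f\rangle/r$ for all $u,v$. For distinct pieces $p$ at $u$ and $q$ at $v$, we therefore have
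$$(f_p-f_q)^2\le3(\bar f_u-\bar f_v)^2+3\operatorname{Var}f\le\frac{555}{rc_0}\langle\widehat Lf,f\rangle\le2^{-14}\langle\widehat Lf,f\rangle .$$

Hence (3.1) applies to $u_e=a_e\oplus b_e$, with $Q=2(\widehat L\oplus\widehat L)$ and $\rho=2^{-14}$. Its diagonal blocks show that both $\sum s_ea_ea_e^T$ and $\sum s_eb_eb_e^T$ lie between $-\widehat L/4$ and $\widehat L/4$. Place the head of $e$ in $q_e$ if $s_e=1$, and in $q'_e$ otherwise. The Laplacian of the resulting detachment is
$$\frac12\widehat L+\frac12\sum_es_e\bigl(a_ea_e^T-b_eb_e^T\bigr)\succeq\frac14\widehat L .$$
Applying this and (3.3) to the indicator function of $U$ gives
$$\operatorname{ext}_{\mathsf H}(U)\ge\frac{rc_0}8\sum_v\frac{j_v(t_v-j_v)}{t_v}\ge\sum_v\min(j_v,t_v-j_v).\qquad\square$$

We next find a subgraph to which Lemma 3 applies. Choosing a set by a penalized density is an idea of Komlós and Szemerédi [9]. The passage from mild expansion to small resistance is due to Alev, Anari, Lau, and Oveis Gharan [1], and we repeat their argument. We also need the subgraph to be even, and to contain a fixed fraction of the degree of each of its vertices.

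We will twice use the following standard fact: given a spanning tree of a multigraph, one can make all degrees even by deleting some edges of the tree. The edges are chosen from the leaves inward.

**Lemma 4.** *Every nonempty multigraph $\mathsf F$ of minimum degree at least $\delta$ has a nonempty connected even subgraph $\mathsf H$ in which all effective resistances are at most $1/r$, and $d_{\mathsf H}(v)\ge d_{\mathsf F}(v)/16$ for all $v\in V(\mathsf H)$.*

*Proof.* All volumes are taken in $\mathsf F$. Let $e(W)$ count the edges of the induced subgraph $\mathsf F[W]$, including loops. Put
$$\psi(x)=\frac12\Bigl(\frac\delta x\Bigr)^{1/4},\qquad\Psi(W)=\frac{2e(W)}{\operatorname{vol}W}+\psi(\operatorname{vol}W).$$

If $\mathsf F[W]$ is disconnected, its *test cuts* are those separating a component from the rest. If it is connected, they are the cuts into $\{\varphi\ge\tau\}$ and $\{\varphi<\tau\}$ with both sides nonempty, where $\varphi$ is the potential of a unit current in $\mathsf F[W]$ between two vertices. A *test set* is a side of a test cut, or a nonempty set of the form $W\setminus\{v\}$.

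Start from $W=V(\mathsf F)$, for which $\Psi(W)>1$. As long as some test set $X$ has $\Psi(X)>\Psi(W)$, replace $W$ by $X$. At the end, $\sigma=2e(W)/\operatorname{vol}W$ exceeds $1/2$, because $\psi(\operatorname{vol}W)\le1/2$. Moreover, every test set satisfies
$$2e(X)\le\bigl(\sigma-\psi(\operatorname{vol}X)+\psi(\operatorname{vol}W)\bigr)\operatorname{vol}X\le\sigma\operatorname{vol}X .$$
The bound $2e(X)\le\sigma\operatorname{vol}X$ also holds for $X=\emptyset$. Taking $X=W\setminus\{v\}$ gives
$$d_{\mathsf F[W]}(v)\ge e(W)-e(W\setminus\{v\})\ge d_{\mathsf F}(v)/4.\tag{3.4}$$
For a test cut $(X,Y)$ with $x=\operatorname{vol}X\le\operatorname{vol}Y$, we obtain
$$|E(X,Y)|\ge\tfrac12\bigl(\psi(x)-\psi(2x)\bigr)x\ge cx^{3/4},\qquad c=\delta^{1/4}/26.\tag{3.5}$$
In particular, $\mathsf F[W]$ is connected.

Let $\varphi$ be the potential of a unit current from $s$ to $t$. Suppose that $\tau\le\varphi_s$ and that $\{\varphi\ge\tau\}$ has volume $x\le\operatorname{vol}W/2$. The number $k$ of edges leaving this set in $\mathsf F[W]$ satisfies $cx^{3/4}\le k\le x$. Their potential drops sum to $1$, so at least $k/2$ of the drops are at most $2/k$. Thus lowering $\tau$ by $2/(cx^{3/4})$ multiplies the volume by at least $1+\theta$, where $\theta=cx^{-1/4}/2\le1/2$. This lowers $x^{-1/2}$ by at least
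$$x^{-1/2}\theta/4=cx^{-3/4}/8.$$
In each such step, the decrease of $\tau$ is therefore at most $16/c^2$ times the decrease of $x^{-1/2}$.

Starting from $\tau=\varphi_s$, where $x\ge\delta$, we conclude that more than half of the volume of $W$ has potential within $16/(c^2\sqrt\delta)$ of $\varphi_s$. The same holds for $\varphi_t$. The two sets meet, so the effective resistance is
$$\varphi_s-\varphi_t\le\frac{32}{c^2\sqrt\delta}\le\frac{2^{15}}\delta=\frac1{4r}.$$

Let $L$ be the Laplacian of $\mathsf F[W]$. Apply (3.1) to the incidence vectors of its non-loop edges, with $Q=L$ and $\rho=2^{-14}$. This divides the edges into two classes, each with Laplacian at least $L/4$. The second class contains a spanning tree of $W$. Delete edges of that tree from $\mathsf F[W]$ to obtain an even graph $\mathsf H$.

The graph $\mathsf H$ retains the first class and all loops. Since $L_{\mathsf H}\succeq L/4$, it is connected and has resistances at most $1/r$. Comparing diagonal entries and using (3.4) gives the bound on degrees. $\square$

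The absence of bridges is used only in the next lemma. It follows from the orientation theorem of Nash-Williams [14], or from the low-degree spanning trees of [5]. We give the standard path-reversal proof (see [7]), which is also an algorithm.

**Lemma 5.** *Every bridgeless multigraph has a spanning even subgraph $\mathsf F$ with $d_{\mathsf F}(v)\ge(d_v-3)/2$ for all $v$.*

*Proof.* We may assume that the graph is connected. By Robbins' theorem, it has a strongly connected orientation. The *excess* of a vertex is its out-degree minus its in-degree.

Suppose that $v$ has excess at least $2$. Call a set *tight* if it avoids $v$ and exactly one arc enters it. By submodularity of the in-degree and strong connectivity, the union of two intersecting tight sets is tight. The maximal tight sets are therefore disjoint, and each has nonnegative total excess. Since all excesses sum to zero, some vertex $u$ of negative excess lies in no tight set.

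Reverse a directed path from $v$ to $u$. Only sets containing $u$ and avoiding $v$ lose in-degree, and they lose exactly one. None of them is tight, so the orientation stays strongly connected. The sum of the squared excesses decreases by at least $4$.

Repeating this step, we reach a strongly connected orientation with all out-degrees at most $(d_v+1)/2$. A spanning tree directed away from a root then has degrees at most $(d_v+3)/2$. Delete edges of this tree to make the graph even. $\square$

We can now prove the main result.

**Theorem 3.** *Every bridgeless multigraph $\mathsf G$ has a detachment of maximum degree at most $\Delta$ such that*
$$\mu(U)\le\Delta\operatorname{ext}(U)\quad\text{for every union }U\text{ of pieces}.$$
*It can be found in deterministic polynomial time. If $\mathsf G$ is connected and $n\ge2$, the Cheeger constant of the detachment lies between $h(\mathsf G)/(1+2\Delta)$ and $h(\mathsf G)$.*

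*Proof.* To *suppress* a vertex of even degree, we pair its darts arbitrarily and call the pairs *links*. We then concatenate edges through the links, discard any closed trails so formed, and delete the vertex. The darts at all other vertices are unchanged. If a set $U$ of darts separates no link, then suppression does not increase the number of edges cut by $U$. This is because the new edges represent edge-disjoint trails, and a trail whose end darts are separated contains a cut edge.

Take $\mathsf F$ from Lemma 5, and let $S=\{v:d_{\mathsf F}(v)\ge\delta\}$. Suppress all vertices outside $S$. While vertices remain, perform the following steps.

1. Apply Lemma 4 to the current graph, obtaining a subgraph $\mathsf H_i$.
2. Delete the edges of $\mathsf H_i$.
3. Suppress the vertices of $\mathsf H_i$.

The third step is possible because $\mathsf H_i$ is even. Every vertex that remains still has its full degree $d_{\mathsf F}(v)\ge\delta$, so no loss accumulates as the process continues.

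The vertex sets of the graphs $\mathsf H_i$ partition $S$. Each dart of $\mathsf G$ is of exactly one of three types: it is a dart of one $\mathsf H_i$, it belongs to one link, or it is not a dart of $\mathsf F$. For every $U$ that separates no link,
$$\operatorname{ext}(U)\ge\sum_i\operatorname{ext}_{\mathsf H_i}(U).\tag{3.6}$$

Each $\mathsf H_i$ has minimum degree at least $\delta/16\ge10r$, so we may detach it by Lemma 3. For $v\in V(\mathsf H_i)$, we have $d_v\le3d_{\mathsf F}(v)$, and the number of pieces at $v$ satisfies
$$t_v\ge\frac{d_{\mathsf H_i}(v)}{20r}\ge\frac{d_{\mathsf F}(v)}{320r}\ge\frac{d_v}{960r}.$$
Treat each link at $v$, and each dart at $v$ outside $\mathsf F$, as one item. Distribute these items as evenly as possible among the $t_v$ pieces. Each piece then has at most $30r+2\cdot960r\le\Delta$ darts. A vertex outside $S$ has degree at most $2\delta+3\le\Delta$, and we leave it as a single piece.

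A union $U$ of pieces separates no link. By (3.6) and Lemma 3,
$$\mu(U)\le\Delta\sum_{v\in S}\min(j_v,t_v-j_v)\le\Delta\operatorname{ext}(U).$$
The bounds on the Cheeger constant follow from the proof of Lemma 1, with $\operatorname{ext}$ in place of $\operatorname{cut}$.

For the running time, Lemma 5 uses $O(N^2)$ path reversals, and there are at most $n$ graphs $\mathsf H_i$. In Lemma 4, the set $W$ shrinks at most $n$ times, and its $O(n^3)$ test sets are found by solving rational linear systems. The signs in Lemmas 3 and 4 are supplied by Theorem 2. $\square$

## 4. Approximation Using the Disaggregated Graph

We now return to disaggregations with internal edges. By Theorem 3, the local graphs need only hold together pieces of bounded size, and any connected graph can do so. Put $C_1=4\Delta^2$.

**Theorem 4.** *Let $\mathsf G$ be bridgeless, and prescribe for each $v$ an arbitrary connected graph on $d_v$ vertices. The darts at each $v$ can be assigned bijectively to the vertices of its graph, in deterministic polynomial time, so that $\mathsf G_D$ is $C_1$-faithful for every $w\ge1$.*

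*Proof.* List the vertices of each local graph in the order of first visit in a depth-first traversal of a spanning tree. The tree paths joining consecutive vertices use each edge at most twice. Place the darts along this list so that each piece of Theorem 3 is consecutive.

A piece split by a set $U$ contains two consecutive darts on opposite sides, and the tree path between them contains a cut edge. Hence $U$ splits at most $2\operatorname{int}(U)$ pieces. Removing these pieces from $U$ leaves a union of pieces $U'$ with $|U\setminus U'|\le2\Delta\operatorname{int}(U)$. Therefore
$$\mu(U)\le\mu(U')+|U\setminus U'|\le\Delta\bigl(\operatorname{ext}(U)+2\Delta\operatorname{int}(U)\bigr)+2\Delta\operatorname{int}(U)\le C_1\operatorname{cut}(U).\qquad\square$$

Let $\operatorname{cut}_{\rm cl}$ be the cut function obtained when each $V_v$ instead carries a clique with edge weights $1/d_v$.

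**Corollary 1.** *Every connected bridgeless graph with $n\ge2$ has a cycle disaggregation with $w=1$ such that, for all $U$,*
$$\frac{\operatorname{cut}_{\rm cl}(U)}{1+C_1}\le\operatorname{cut}(U)\le4\operatorname{cut}_{\rm cl}(U),\qquad\frac{h(\mathsf G)}{3(1+2C_1)}\le h(\mathsf G_D)\le\frac{h(\mathsf G)}3 .$$

*Proof.* The cliques contribute between $\mu(U)/2$ and $\mu(U)$ to a cut, and the cycles contribute at most $2\mu(U)$. Apply Theorem 4 and Lemma 1. $\square$

**Remark 1.** The corollary cannot be obtained by routing the cliques through $\mathsf G_D$ with bounded congestion. Suppose that $\mathsf G$ is $d$-regular with girth at least $d$. A path that leaves a local cycle and returns to it uses at least $d$ external edges. Any routing of all the cliques thus has total weighted length $\Omega(nd^2)$ on $3nd/2$ edges, and hence congestion $\Omega(d)$.

Next, we allow bridges. The following lemma spreads them around the cycles according to given masses. Put $C_2=4C_1+6$.

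**Lemma 6.** *Let $\mathsf G$ be any multigraph, and let $w\ge1$. Give each dart a mass $\beta(x)\in[0,\Lambda]$, and suppose that $\beta(V_v)\le\Lambda(k_v+w)$ for all $v$. There is a cycle disaggregation with the following property. For every $U$, there is $X\subseteq V$ such that $Z=U\triangle V_X$ contains at most $C_2\operatorname{cut}(U)$ non-bridge darts and satisfies $\beta(Z)\le C_2\Lambda\operatorname{cut}(U)$.*

*Proof.* Delete the bridges, and apply Theorem 4 with cycles to what remains.

At a vertex with $k_v\ge w$, insert the bridge darts one at a time, each into a currently lightest one of the $k_v$ gaps of the cycle. The total mass is at most $2\Lambda k_v$, so each gap ends with mass at most $3\Lambda$. Joining each gap to the non-bridge dart before it divides the cycle into $k_v$ arcs of mass at most $4\Lambda$. At a vertex with $k_v<w$, insert the bridge darts arbitrarily.

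Fix $U$. If $k_v\ge w$, put $v$ in $X$ when $U$ contains more than half of the non-bridge darts at $v$. Inserting darts into the cycles cannot decrease a cut. By Theorem 4, these vertices therefore contribute at most $C_1\operatorname{cut}(U)$ non-bridge darts to $Z$. An arc that meets $Z$ either has its non-bridge dart in $Z$ or contains a cut internal edge. These vertices thus contribute at most $4\Lambda(C_1+1)\operatorname{cut}(U)$ to $\beta(Z)$.

If $k_v<w$, put $v$ in $X$ when $V_v\subseteq U$. If $V_v$ meets $Z$, then its cycle contributes at least $w$ to the cut. It has fewer than $w$ non-bridge darts and mass at most $2\Lambda w$. Adding the contributions of the two types of vertices proves the lemma. $\square$

The obstructions of Lemma 2 turn out to be the only ones.

**Theorem 5.** *Let $\mathsf G$ be connected with $n\ge2$, let $w\ge1$, and let $\eta_w(\mathsf G)$ be defined by (2.1). Then*
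$$\frac{\eta_w(\mathsf G)}{4(C_2+1)}\le\max g(\mathsf G_D)\le24\,\eta_w(\mathsf G),$$
*where the maximum is over all cycle disaggregations with internal weight $w$. There is also a $C_2\Lambda$-faithful cycle disaggregation, where $\Lambda=\max\{1,\max_vd_v/(k_v+w)\}$.*

*Proof.* The last claim is Lemma 6 with $\beta=1$, and the upper bound is Lemma 2. We prove the lower bound, writing $\eta=\eta_w(\mathsf G)\le1$.

The components left after deleting the bridges are the nodes of a tree whose edges are the bridges. Direct each bridge toward its side of larger volume, breaking ties arbitrarily, and let $K\subseteq V$ be a component that is a sink. All bridge darts at vertices of $K$ are light, and so they satisfy $m(x)\le1/h(\mathsf G)\le1/\eta$. The sets $B_x$ with $x\in V_K$ partition all the darts, and each is connected in any disaggregation.

Put $\beta(x)=|B_x|$ for $x\in V_K$, and $\beta(x)=0$ otherwise. Then
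$$\beta(x)\le2/\eta,\qquad\beta(V_v)\le k_v+2M_v\le3(k_v+w)/\eta .$$
Apply Lemma 6 with $3/\eta$ in place of $\Lambda$. Given $U$, let $X$ and $Z$ be as in that lemma. Let $Y$ consist of $X\cap K$ and the far sides of all bridges at vertices of $X\cap K$.

Every edge leaving $Y$ is a non-bridge inside $K$. It is either cut by $U$ or has a dart in $Z$. Hence
$$|E(Y,\bar Y)|\le(C_2+1)\operatorname{cut}(U).$$
At most $\operatorname{cut}(U)$ of the sets $B_x$, $x\in V_K$, are split by $U$. A set $B_x$ that is not split meets $U\triangle V_Y$ only if $x\in Z$. Hence
$$|U\triangle V_Y|\le3(C_2+1)\operatorname{cut}(U)/\eta.$$
It follows that
$$\min(|U|,N-|U|)\le\frac{|E(Y,\bar Y)|}{h(\mathsf G)}+|U\triangle V_Y|\le\frac{4(C_2+1)}\eta\operatorname{cut}(U).\qquad\square$$

In particular, fix $w\ge1$. By Lemma 2 and Theorem 5, a family of connected graphs has $C$-faithful cycle disaggregations for some common $C$ if and only if the ratios $d_v/(k_v+w)$ are bounded.

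Finally, we consider eigenvalues. Disaggregation adds $N-n$ dimensions, and a cycle of length $d$ has eigenvalues of order $d^{-2}$. With the order chosen above, the top $N-n$ eigenvalues are nevertheless bounded away from zero.

**Theorem 6.** *For a connected bridgeless graph with $n\ge2$, the cycle disaggregation of Theorem 4 with $w=1$ satisfies*
$$\frac{\nu_i^2}{(44C_1)^2}\le\lambda_i(A_D)\le\nu_i\quad(1\le i\le n),\qquad\lambda_{n+1}(A_D)\ge\frac1{(10C_1)^2}.$$

*Proof.* Let $P:\mathbb R^n\to\mathbb R^N$ copy the value at $v$ to all darts of $V_v$. As in [8], we have $A=P^TA_DP$ and $P^TP=D$, and the min–max principle gives the upper bound.

For the lower bounds, we follow the proof of Cheeger's inequality. Let $\Pi$ be the orthogonal projection onto the range of $P$. Put $\lambda=\lambda_i(A_D)$, where $1\le i\le N$, and let $f$ be a unit vector in the span of the first $i$ eigenvectors. Let $y_v$ be a median of $f$ on $V_v$. The increasing function $\chi(a)=a|a|$ satisfies
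$$\tfrac12(a-b)^2\le|\chi(a)-\chi(b)|\le|a-b|\,(|a|+|b|).$$
Applying faithfulness to the level sets of $\chi(f)$, and then the Cauchy–Schwarz inequality, gives
$$\begin{aligned}\|f-\Pi f\|^2&\le2\sum_v\sum_{x\in V_v}|\chi(f_x)-\chi(y_v)|=2\int_{\mathbb R}\mu(\{\chi(f)>\tau\})\,d\tau\\&\le2C_1\sum_{xx'\in E(\mathsf G_D)}|\chi(f_x)-\chi(f_{x'})|\le2C_1\sqrt{6\lambda}\le5C_1\sqrt\lambda .\end{aligned}$$

Suppose that $\sqrt\lambda\le1/(10C_1)$. Then $\|\Pi f\|^2\ge1/2$ for all such $f$, so $\Pi$ is injective on their span and $i\le n$. This proves the bound on $\lambda_{n+1}(A_D)$. Only external edges contribute to the energy of $\Pi f$, and their Laplacian has norm $2$. Therefore
$$\langle A_D\Pi f,\Pi f\rangle\le2\lambda+4\|f-\Pi f\|^2\le22C_1\sqrt\lambda ,$$
and the min–max principle gives $\nu_i\le44C_1\sqrt\lambda$.

If instead $\sqrt\lambda>1/(10C_1)$ and $i\le n$, the same inequality follows from $\nu_i\le2$. $\square$

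**Remark 2.** By Theorem 1, the exponent $2$ in Theorem 6 cannot be replaced by any number below $3/2$. We have not determined the best exponent, nor the smallest degree bound for which Theorem 3 holds with some absolute constant in the cut inequality.
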